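\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,mathtools,booktabs}
\usepackage[colorlinks=true,allcolors=blue]{hyperref}

\newtheorem{theorem}{Theorem}[section]
\numberwithin{equation}{section}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}
\theoremstyle{definition}
\newtheorem{question}[theorem]{Question}

\newcommand{\Tr}{\operatorname{Tr}}
\newcommand{\tr}{\operatorname{tr}}
\newcommand{\E}{\mathbb E}
\newcommand{\U}{\mathbb U}
\newcommand{\R}{\mathbb R}
\newcommand{\C}{\mathbb C}
\newcommand{\cG}{\mathcal G}
\newcommand{\cN}{\mathcal N}
\newcommand{\cB}{\mathcal B}
\newcommand{\op}{\mathrm{op}}
\newcommand{\eps}{\epsilon}
\newcommand{\new}{$\scriptscriptstyle\bigstar$\,}

\title{Sample complexity of learning fermionic Gaussian states with single-qubit measurements and with few entangling gates}
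\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
When the qubits of the Jordan--Wigner encoding are measured one at a time, learning a mixed fermionic Gaussian state on $m$ modes to trace distance $\eps$ takes $\Theta(m^5/\eps^2)$ copies, against the known $\Theta(m^3/\eps^2)$ for general single-copy measurements. The lower bound lets each qubit of a copy be measured once by an arbitrary POVM, with the order and the POVMs chosen adaptively. It is matched by estimating the two-point functions one by one. The rate for local measurements was left open in arXiv:2609.23189 and arXiv:2611.13428, with $m^4/\eps^2$ as the candidate. That value is correct only away from the pure boundary: at distance $c\le\frac12$ from it the rate is $\Theta(m^4\min\{m,1/c\}/\eps^2)$. The same rates hold for the parity encoding, the balanced ternary tree and the Bravyi--Kitaev encoding ($m$ a power of two), and up to a factor $\log^5m$ for every ternary-tree encoding. If each copy may pass through $G$ nearest-neighbour two-qubit gates on the Jordan--Wigner chain, with $m-1\le G\le m^2$, the rate is $\Theta(m^5/(G\eps^2))$. All lower bounds are for $m$ above and $\eps$ below absolute constants.
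\end{abstract}

\section{Introduction}\label{sec:intro}

What does it cost to learn a state of free fermions without entangling gates? A quantum computer holds $m$ fermionic modes in $m$ qubits, and its simplest readout measures those qubits one by one. The sample-optimal protocols for fermionic Gaussian states ask for much more. With a general Gaussian unitary on every copy, a circuit of order $m^2$ two-qubit gates, $\Theta(m^3/\eps^2)$ copies are necessary and sufficient for trace distance $\eps$ \cite{Rub26,Rub26c}. With a joint measurement on all copies the rate is $\Theta(m^2/\eps^2)$ \cite{CFGLMWW26}. The rate for measurements that are local in the Jordan--Wigner qubits is listed as open in \cite[Sec.~10]{Rub26c}, following \cite[Question~10.4]{Rub26}, which asks whether $m^4/\eps^2$ copies are needed. We take ``local'' to mean that the qubits are measured individually, and show that the rate is $m^5/\eps^2$ (Theorem~\ref{thm:main}).

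The five powers of $m$ have three sources. Two count the unknown entries of the covariance matrix. Two more arise because a product measurement collects only a constant amount of Fisher information, in total, about all the correlations between the two halves of the chain. The fifth comes from the pure boundary. Between modes that are occupied with probability $1/m$, an entry must be known to $\eps/m^{3/2}$ instead of $\eps/m$. The central idea of \cite{Rub26c} is that this extra precision is free when the measurement is matched to the metric, since a nearly empty mode can be read out with very little noise. We prove that single-qubit measurements cannot be matched in this way, even when the nearly empty modes are known in advance. Consequently the most naive protocol, which spends a separate batch of copies on each two-point function, is optimal up to a constant factor.

The fifth power is the difficult one, because it cannot be proved outcome by outcome. Every mode has product states that fill it exactly, and an outcome close to such a state can be very informative. Our hard states spread their cold modes over the qubits as an error-correcting code would, and leave all other modes at infinite temperature. We then show that an adaptive sequence of single-qubit measurements almost never ends in a product state that nearly fills any cold mode (Proposition~\ref{prop:hide}). On all remaining outcomes the cold modes are as hard to measure as warm ones.

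A single staircase of $m-1$ gates changes the picture, because it moves any chosen mode onto one qubit. Theorem~\ref{thm:gates} shows that this lowers the rate to $m^4/\eps^2$, and that from there on copies and gates trade against each other one for one, until $m^3/\eps^2$ is reached at $m^2$ gates. Table~\ref{tab:main} collects the rates.

\begin{table}[t]
\centering\small
\caption{Minimax number of copies for trace distance $\eps$ and success probability $2/3$, in the Jordan--Wigner encoding, for $m$ large and $\eps$ small. A star marks a rate proved here. The gate column is for $m-1\le G\le m^2$, and $\cG_c$ is the class at distance $c$ from the pure boundary.}\label{tab:main}
\begin{tabular}{@{}lllll@{}}
\toprule
state class & single qubits & $G$ gates per copy & one copy at a time & all copies\\
\midrule
all mixed states & \new$\Theta(m^5/\eps^2)$ & \new$\Theta(m^5/(G\eps^2))$ & $\Theta(m^3/\eps^2)$ & $\Theta(m^2/\eps^2)$\\
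$\cG_c$, $\frac1m\le c\le\frac12$ & \new$\Theta(m^4/(c\eps^2))$ & \new$\Theta(m^5/(G\eps^2))$ & $\Theta(m^3/\eps^2)$ & $\Theta(m^2/\eps^2)$\\
\addlinespace
source & Thm.~\ref{thm:main} & Thm.~\ref{thm:gates} & \cite{Rub26,Rub26c} & \cite{CFGLMWW26,Rub26b}\\
\bottomrule
\end{tabular}
\end{table}

Several ingredients come from earlier work. The route from a per-copy bound on the Fisher information to a lower bound on the number of copies is that of \cite{Rub26}, after \cite{GM00}. Hard families with occupations of order $1/m$ appear in \cite{Rub26,Rub26b,CMMP26}. The single-qubit upper bound also follows from the continuity estimates of \cite{BMEL25,Rub26}, so the content of Theorem~\ref{thm:main} is its lower bound. The protocol of Theorem~\ref{thm:gates} is a thinned version of the pair-rotation measurement and the frame refinement of \cite{Rub26c}, for which we give a short separate analysis. That product measurements fit into the matchgate formalism is known from \cite{Bro16}. For unstructured states, Pauli measurements are separated from general single-copy measurements in \cite{ADLY25}. Single-qubit measurements have also been studied for certifying a known pure state \cite{GHO25,DPSC26}, which is a different task.

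Section~\ref{sec:background} sets up the models and Section~\ref{sec:family} the hard family. Sections~\ref{sec:main} and~\ref{sec:gates} contain the two theorems, and Sections~\ref{sec:discussion} and~\ref{sec:open} their consequences and limits. The longer proofs are in Appendices~\ref{app:family}--\ref{app:gates}.

\section{Background}\label{sec:background}

We write $T(\rho,\sigma)=\frac12\|\rho-\sigma\|_1$, and $\|\cdot\|_\op$ and $\|\cdot\|_F$ for the operator and Frobenius norms. The letter $C$ and the symbols $O,\Omega,\Theta,\lesssim$ stand for absolute constants.

\subsection{Fermionic Gaussian states}

Let $\gamma_1,\dots,\gamma_{2m}$ be the Majorana operators and $\gamma(u)=\sum_au_a\gamma_a$. A Gaussian state $\rho_\Gamma$ is determined by its covariance $\Gamma_{ab}=\Tr(\rho\,i\gamma_a\gamma_b)$, $a\ne b$, a real antisymmetric matrix with $\|\Gamma\|_\op\le1$. The class $\cG_c$ is defined by $\|\Gamma\|_\op\le1-c$. Thus $\cG_0$ is the class of all Gaussian states, and we put $1/0=\infty$.

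A \emph{mode} is an operator $b=\gamma(u)/\sqrt2$ with $u\in\C^{2m}$ a unit vector and $u^Tu=0$. Modes are \emph{orthogonal} if their vectors and the conjugates of these form an orthonormal set. The occupation of $b$ is $\langle b^\dagger b\rangle=u^\dagger\cN u$, where $\cN=(I-i\Gamma)/2$ is the Nambu matrix. We call a matrix \emph{valid} if it is the Nambu matrix of a state, that is, if $0\preceq\cN\preceq I$ and $\bar\cN=I-\cN$. A valid matrix has an orthonormal eigenbasis of $m$ mode vectors and their conjugates.

We use the following known facts.
\begin{enumerate}
\item[(T1)] $2^m\Tr(\rho_\Gamma\rho_\Phi)=\det(I-\Gamma\Phi)^{1/2}$, a consequence of Wick's theorem \cite{Bra05}.
\item[(T2)] $\|\rho_\Gamma-\rho_{\Gamma'}\|_1\le\frac12\|\Gamma-\Gamma'\|_1$ \cite[Thm.~1]{BMEL25}.
\item[(T3)] Let $\cN$ have eigenvalues $n_a\in(0,1)$, and write a tangent $E=\dot\cN$ in its eigenbasis. Then $\|\dot\rho\|_1^2$ is at most the quantum Fisher information, which equals $\sum_{a,b}|E_{ab}|^2/(n_a(1-n_b)+n_b(1-n_a))$ \cite{CSV18}, \cite[Sec.~2.3]{Rub26c}.
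\item[(T4)] For orthogonal modes with vectors $u,u'$, Wick's theorem gives $\operatorname{Cov}(b^\dagger b,b'^\dagger b')=|u^\dagger\cN\bar u'|^2-|u^\dagger\cN u'|^2$.
\end{enumerate}
For orthogonal modes $b_1,\dots,b_k$ write $b^\dagger Mb=\sum M_{ij}b_i^\dagger b_j$; its operator norm is at most $\|M\|_1$. For real $0\prec Q\prec I$, let
\[
\rho[Q]\propto\exp\big(b^\dagger\log(Q(I-Q)^{-1})\,b\big).
\]
In this state the eigenmodes of $Q$ are independent, with the eigenvalues as occupations, and the other $m-k$ modes are maximally mixed. The marginal on a subspace of the $k$ modes is described by the compression of $Q$. Since second quantisation is multiplicative,
\begin{equation}\label{eq:deriv}
\dot\rho=\big(b^\dagger Mb-\tr(MQ)\big)\rho,\qquad M=(I-Q)^{-1}\dot QQ^{-1}.
\end{equation}

\subsection{Tree encodings}

Take a rooted tree whose $m$ nodes are the qubits. Each node $v$ has three branches $vX,vY,vZ$, and each branch is either a child node or an open \emph{leg}. A \emph{leaf} is a node without children. To each of the $2m+1$ legs assign the product of the Pauli operators that label the branches on its path from the root. These strings anticommute. A \emph{tree encoding} drops one leg and uses the other $2m$ strings as the Majorana operators \cite{JKMN20,MZKMG23}.

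Call downward paths \emph{unrelated} if they are disjoint and no node of one lies below a node of another. The \emph{width} $w$ of the encoding is the largest number of nodes covered by pairwise unrelated paths. The Jordan--Wigner and parity encodings are single paths, so $w=m$. The balanced ternary tree, and the Bravyi--Kitaev tree for $m$ a power of two, have $\Omega(m)$ leaves, so $w=\Omega(m)$. Every tree satisfies
\begin{equation}\label{eq:width}
w\ge m/\log_2(2m).
\end{equation}
To see this, delete the maximal unbranched paths that end in leaves. They are unrelated, and deleting them at least halves the number of leaves. The tree is therefore exhausted after at most $\log_2(2m)$ rounds.

\subsection{Measurement models}

Copies are measured one after another, with unlimited classical memory and adaptivity. A protocol \emph{learns} a class if for every $\rho$ in it the output, which may be any state, is within trace distance $\eps$ of $\rho$ with probability at least $2/3$.

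A \emph{single-qubit measurement} of a copy picks a qubit, measures it with an arbitrary POVM, discards it and continues. The next qubit and the next POVM may depend on all earlier outcomes.

A \emph{$G$-gate measurement} acts on the Jordan--Wigner chain, where each site may hold ancillas. It applies any instruments to single sites and at most $G$ arbitrary two-qubit gates between neighbouring sites, all chosen adaptively.

For lower bounds we may refine the outcomes and measure every qubit at the end. The record of one copy then determines a unit vector $\varphi$, which is a product vector for a single-qubit measurement. Let $\U$ be the law of the record on the state $I/2^m$. Then $\E_\U|\varphi\rangle\langle\varphi|=I/2^m$, and on a state $\rho$ the record has density $2^m\langle\varphi|\rho|\varphi\rangle$ with respect to $\U$.

For a smooth full-rank family $\rho_X$, $X\in\R^k$, the trace of the Fisher information is
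\[
\tr I(X)=\E_{\rho_X}\|\nabla_X\log\langle\varphi|\rho_X|\varphi\rangle\|^2 .
\]
If $\tr I\le F$ for every allowed measurement, then $N$ adaptively measured copies carry at most $NF$. For a compactly supported Lipschitz prior density $\varpi$, the van Trees inequality \cite{GL95} then gives, for every estimator,
\begin{equation}\label{eq:vantrees}
\E\|\hat X-X\|^2\ge\frac{k^2}{NF+\E_\varpi\|\nabla\log\varpi\|^2}.
\end{equation}

\section{The hard family}\label{sec:family}

Fix $2n$ orthogonal modes, which we call \emph{cold}, and split them into $n$ left and $n$ right modes. For $1/n\le p\le\frac12$ and a real $n\times n$ matrix $X$ put
\[
\rho_X=\rho[Q_X],\qquad Q_X=\begin{pmatrix}pI&X\\X^T&pI\end{pmatrix},\qquad X\in\cB:=\Big\{\|X\|_\op\le\tfrac18\sqrt{p/n}\Big\}.
\]
On $\cB$ we have $\|X\|_\op\le p/8$ and $\|X\|_F^2\le p/64$. In particular $\rho_X\in\cG_p$.

\begin{proposition}[From Fisher information to copies]\label{prop:reduction}
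There is an absolute $\eps_0>0$ with the following property. Let $n\ge18$, and suppose that every allowed measurement of one copy has $\tr I(X)\le F$ on $\cB$. Then for $\eps\le\eps_0$, learning $\{\rho_X:X\in\cB\}$ requires $\Omega(n^4/(pF\eps^2))$ copies.
\end{proposition}

The proof is in Appendix~\ref{app:family}. We shall also use that events which are rare at $X=0$ are rare on all of $\cB$. The states $\rho_X$ and $\rho_0$ are both diagonal in the eigenmodes of $Q_X$. If $q_i$ are its eigenvalues, then
\[
\Tr(\rho_X^2\rho_0^{-1})=\prod_i\Big(1+\frac{(q_i-p)^2}{p(1-p)}\Big)\le e^{4\|X\|_F^2/p}\le2 .
\]
By Cauchy--Schwarz, every event $A$ of every measurement satisfies
\begin{equation}\label{eq:change}
\Pr_{\rho_X}[A]\le\big(2\Pr_{\rho_0}[A]\big)^{1/2}.
\end{equation}

\section{Single-qubit measurements: the main theorem}\label{sec:main}

\begin{theorem}[Single-qubit measurements]\label{thm:main}
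There are absolute constants $m_0$ and $\eps_0>0$ such that the following holds for $m\ge m_0$, $0<\eps\le\eps_0$, $0\le c\le\frac12$ and every tree encoding of width $w$.
\begin{enumerate}
\item[(i)] Nonadaptive single-qubit Pauli measurements learn $\cG_c$ from $O(m^4\min\{m,1/c\}/\eps^2)$ copies.
\item[(ii)] Every adaptive protocol that learns $\cG_c$ with single-qubit measurements uses
\[
\Omega\big(w^4\min\{w,1/c\}/\eps^2\big)
\]
copies. In the Jordan--Wigner encoding this holds already for number-conserving states.
\end{enumerate}
Hence for encodings with $w=\Omega(m)$ the rate of $\cG_c$ is $\Theta(m^4\min\{m,1/c\}/\eps^2)$, and that of all Gaussian states is $\Theta(m^5/\eps^2)$. By \eqref{eq:width}, no tree encoding improves on these rates by more than a factor $O(\log^5m)$.
\end{theorem}

\subsection{Product states}

Let $\varphi=\bigotimes_v\varphi_v$ be a product vector, $\Phi$ its covariance matrix, and $\varphi_v^\perp$ a unit vector orthogonal to $\varphi_v$. Given $u\in\C^{2m}$, attach to each leg its coefficient $\lambda=u_a$, and $\lambda=0$ to the dropped leg. Working upwards, define for each node
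\begin{equation}\label{eq:recursion}
\begin{gathered}
M_v=\lambda_{vX}\sigma^x+\lambda_{vY}\sigma^y+\lambda_{vZ}\sigma^z,\qquad\lambda_v=\langle\varphi_v|M_v|\varphi_v\rangle,\\
e_v=\langle\varphi_v^\perp|M_v|\varphi_v\rangle,\qquad e_v'=\langle\varphi_v|M_v|\varphi_v^\perp\rangle .
\end{gathered}
\end{equation}

\begin{lemma}[Product states in a tree encoding]\label{lem:product}
\leavevmode
\begin{enumerate}
\item[(i)] $\|\gamma(u)\varphi\|^2=|\lambda_{\rm root}|^2+\sum_v|e_v|^2$ and $\|\gamma(u)^\dagger\varphi\|^2=|\lambda_{\rm root}|^2+\sum_v|e_v'|^2$.
\item[(ii)] $2^m\langle\varphi|\rho_\Gamma|\varphi\rangle=\det(I-\Gamma\Phi)^{1/2}$ for every Gaussian state $\rho_\Gamma$.
\item[(iii)] For every node, the block of $\Phi$ between the legs below it and the other legs has rank at most $1$ and Frobenius norm at most $1$. Changing one factor $\varphi_v$ changes $\Phi$ by a matrix of rank at most $24$.
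\end{enumerate}
\end{lemma}

The proof is in \S\ref{app:product}.

\subsection{Hidden cold modes}

Say that a node \emph{separates} the cold modes if the right modes are built from legs below it and the left modes from the other legs. Put
\[
\eta(\varphi)=\min\|b^\dagger\varphi\|^2 ,
\]
the minimum over all unit linear combinations $b$ of the $2n$ cold modes. Thus $1-\eta(\varphi)$ is the largest occupation that $\varphi$ gives to a cold mode. The next lemma says that an outcome can have a large score only if it nearly fills one.

\begin{lemma}[The score]\label{lem:score}
Suppose that a node separates the cold modes. If $\varphi$ is a product vector with $\eta(\varphi)\ge\eta$, where $0\le\eta\le\frac12$, then on $\cB$
\[
\|\nabla_X\log\langle\varphi|\rho_X|\varphi\rangle\|\le C\max\{p,\eta\}^{-2}.
\]
\end{lemma}

\begin{proof}
The covariance $\Gamma$ of $\rho_X$ is supported on the $4n$ cold Majorana operators, so in Lemma~\ref{lem:product}(ii) we may compress all matrices to these. There $\Gamma=(2Q_X-I)\otimes\begin{psmallmatrix}0&1\\-1&0\end{psmallmatrix}$. Write $\Gamma_0=(2p-1)J$ for its value at $X=0$. Then $\|\Gamma-\Gamma_0\|_\op\le p$ and $\|\Gamma-\Gamma_0\|_F\le1$.

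For a real unit vector $x$, the operator $b=(\gamma(x)+i\gamma(J^Tx))/2$ is a unit combination of the cold modes, and $x^TJ\Phi x=2\|b^\dagger\varphi\|^2-1$. Hence
\begin{equation}\label{eq:accretive}
x^T(I-\Gamma_0\Phi)x\ge1-(1-2p)(1-2\eta)\ge2\max\{p,\eta\}.
\end{equation}
Let $\Phi_0$ be $\Phi$ with its left--right and right--left blocks removed. By Lemma~\ref{lem:product}(iii), $\|\Phi-\Phi_0\|_F\le\sqrt2$. Since $\Gamma_0$ is block diagonal, \eqref{eq:accretive} also holds for $\Phi_0$. It follows that $I-\Gamma_0\Phi_0$, $I-\Gamma\Phi$ and its transpose $I-\Phi\Gamma$ have inverses of norm at most $1/\max\{p,\eta\}$.

The derivative of the log-likelihood is $-\frac12\tr(S\dot\Gamma)$, where $S=\Phi(I-\Gamma\Phi)^{-1}=(I-\Phi\Gamma)^{-1}\Phi$. The matrix $S_0=\Phi_0(I-\Gamma_0\Phi_0)^{-1}$ is block diagonal and $\dot\Gamma$ has only off-diagonal blocks, so $S$ may be replaced by
\[
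S-S_0=(I-\Phi\Gamma)^{-1}\big[\Phi-\Phi_0+\Phi(\Gamma-\Gamma_0)\Phi_0\big](I-\Gamma_0\Phi_0)^{-1}.
\]
The bracket has Frobenius norm at most $\sqrt2+1$, and $\|\dot\Gamma\|_F=4\|\dot X\|_F$.
\end{proof}

\begin{proposition}[Cold modes can be hidden]\label{prop:hide}
There is an absolute $\eta_\star\in(0,\frac12]$ with the following property. Every tree encoding of sufficiently large width $w$ has $2n$ orthogonal modes, with $n=\Theta(w)$, which are separated by a node and satisfy
\[
\Pr_{\rho_0}\big[\eta(\varphi)<\eta_\star\big]\le\exp\big(-\Omega(n^{1/4})\big)
\]
for every $p\in[1/n,\frac12]$ and every single-qubit measurement. In the Jordan--Wigner encoding they are linear combinations of the annihilation operators.
\end{proposition}

The proof is in \S\S\ref{app:gadgets}--\ref{app:hide}. The cold modes are combinations of small gadgets, with coefficients in a subspace whose vectors cannot concentrate on $99\%$ of the coordinates. By Lemma~\ref{lem:product}(i), nearly filling one of them requires the defects $e_v$ to be small on almost all gadgets. For gadgets at leaves this fails with overwhelming probability. On a chain, a learner can keep most defects small by tilting its measurements slightly away from the $Z$ axis, which corresponds to a large value of $\lambda$. Completeness of the POVMs then forces occasional outcomes at which a large $\lambda$ produces a large defect. Since $|\lambda|^2$ has small total variation along the chain, it cannot avoid those outcomes.

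\subsection{Proof of Theorem~\ref{thm:main}}

(i) Each $i\gamma_a\gamma_b$ is a Pauli string up to sign. Measure each on $M$ copies of its own. The empirical covariance has mean squared Frobenius error at most $4m^2/M$, and projecting it onto $\{\|\Gamma\|_\op\le1\}$ does not increase the error. On $\cG_c$ we have $\cN\succeq c/2$, so Lemma~\ref{lem:continuity} below, with $\mu=1/m$, gives
\[
T(\rho_\Gamma,\rho_{\hat\Gamma})\lesssim(c+1/m)^{-1/2}\|\hat\Gamma-\Gamma\|_F .
\]
By Markov's inequality, $M=O(m^2\min\{m,1/c\}/\eps^2)$ suffices.

(ii) Take the modes of Proposition~\ref{prop:hide} and $p=\max\{c,1/n\}$, so that $\rho_X\in\cG_c$. Apply Lemma~\ref{lem:score} with $\eta=\eta_\star$ where possible and with $\eta=0$ elsewhere. With \eqref{eq:change}, every single-qubit measurement has
\[
\tr I(X)\lesssim\eta_\star^{-4}+n^4\exp\big(-\Omega(n^{1/4})\big)\lesssim1\qquad(X\in\cB).
\]
Proposition~\ref{prop:reduction} gives $N=\Omega(n^4/(p\eps^2))$. \qed

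\section{Entangling gates: copies against circuit size}\label{sec:gates}

\begin{theorem}[Gates per copy]\label{thm:gates}
There are absolute constants $m_0$ and $\eps_0>0$ such that the following holds for $m\ge m_0$, $0<\eps\le\eps_0$ and $0\le c\le\frac12$, in the Jordan--Wigner encoding.
\begin{enumerate}
\item[(i)] For $G\ge m-1$, adaptive $G$-gate measurements with Gaussian gates and no ancillas learn every Gaussian state from $O(m^5/(\eps^2\min\{G,m^2\}))$ copies.
\item[(ii)] For every $G\ge0$, learning $\cG_c$ with $G$-gate measurements requires
\[
\Omega\big(m^5/(\eps^2\min\{m+G,\,m^2\})\big)
\]
copies.
\end{enumerate}
The two bounds match for all $G\ge m-1$.
\end{theorem}

The proof is in Appendix~\ref{app:gates} and rests on two lemmas. For the lower bound, some bond in the middle third of the chain carries at most $3G/m$ gates. The outcomes need not be Gaussian, and the first lemma takes the place of Lemma~\ref{lem:product}(iii).

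\begin{lemma}[Correlations across a cut]\label{lem:schmidt}
Let $\{A_a\}$ and $\{B_b\}$ be two families of anticommuting Hermitian unitaries, and let $H=\sum U_{ab}A_a\otimes B_b$ with $U$ real and $\|U\|_F=1$. Every unit vector $\varphi$ of Schmidt rank at most $\chi$ satisfies $\|H\varphi\|^2\le4\log\chi+9$.
\end{lemma}

For the upper bound, $g(m-1)$ gates read the occupations of any $g$ orthogonal modes. The second lemma converts the resulting errors into trace distance without a perturbation expansion. For valid $\cN$ with eigenvalues $n_a$ and for $\mu>0$, put
\[
\|E\|_{\cN,\mu}^2=\sum_{a,b}\frac{|E_{ab}|^2}{n_a+n_b+2\mu}
\]
in an eigenbasis of $\cN$. This is the quadratic form of the inverse of the map $E\mapsto(\cN+\mu)E+E(\cN+\mu)$. Therefore
\begin{equation}\label{eq:monotone}
\cN'+\mu\succeq s(\cN+\mu)\quad\Longrightarrow\quad\|E\|_{\cN',\mu}\le s^{-1/2}\|E\|_{\cN,\mu}.
\end{equation}

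\begin{lemma}[Weighted continuity]\label{lem:continuity}
Let $m\ge3$ and $0<\mu\le1/m$. Gaussian states $\rho,\rho'$ with Nambu matrices $\cN,\cN'$ satisfy $\|\rho-\rho'\|_1\le16\,\|\cN'-\cN\|_{\cN,\mu}$.
\end{lemma}

\section{Discussion: what entangling gates buy}\label{sec:discussion}

With general single-copy measurements the distance from the pure boundary does not affect the rate \cite{Rub26c}. With single-qubit measurements it does, by up to a factor $m$. The first $m-1$ gates remove this dependence. The remaining gates, up to $m^2$, only allow more modes to be read on each copy.

For $m-1\le G\le m^2$, the product of the optimal number of copies and the gate budget is $\Theta(m^5/\eps^2)$. In particular, on the Jordan--Wigner chain every single-copy protocol with the optimal $O(m^3/\eps^2)$ copies needs a budget of $\Omega(m^2)$ gates per copy, even with non-Gaussian gates, ancillas and feed-forward.

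The bounds also apply to the covariance matrix itself. By Lemma~\ref{lem:continuity}, an estimate of $\Gamma$ with Frobenius error $\eps$ yields a learner for $\cG_{1/2}$ with error $O(\eps)$. So for encodings with $w=\Omega(m)$, this estimation task costs $\Theta(m^4/\eps^2)$ copies with single-qubit measurements. Shortening the Pauli strings from length $m$ to length $\log m$, as the balanced tree does, changes neither rate.

\section{Open questions}\label{sec:open}

\begin{question}[fewer gates than qubits]
For $0<G<m-1$ our bounds leave the rate of all Gaussian states between $m^4/\eps^2$ and $m^5/\eps^2$. Does it fall gradually, or only when $G$ reaches order $m$?
\end{question}

\begin{question}[repeated measurements of a qubit]
For trees with $\Omega(m)$ leaves, the argument with leaf gadgets in \S\ref{app:hide} covers every POVM with fully separable effects. For the Jordan--Wigner chain our proof uses that each qubit is measured once. Does the bound $\Omega(m^5/\eps^2)$ hold there for weak measurements that return to a qubit?
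\end{question}

\begin{question}[pure states]
The hard states need both nearly pure modes and hot modes. What is the single-qubit rate when the state is promised to be pure?
\end{question}

\appendix
\section{Proofs for Section~\ref{sec:family}}\label{app:family}

\begin{proof}[Proof of Proposition~\ref{prop:reduction}]
\emph{Separation.} For $X,X'\in\cB$ put $d=\|X-X'\|_1$, so that $d\le\frac14\sqrt{np}$. We show that
\begin{equation}\label{eq:separation}
T(\rho_X,\rho_{X'})\ge\frac{d}{30\sqrt{np}} .
\end{equation}
The eigenvalues of $Q_X-Q_{X'}$ are the singular values of $X-X'$ and their negatives. Let $R,R'$ be the compressions of $Q_X,Q_{X'}$ to the span of the top $n$ eigenvectors. Then $R-R'\succeq0$ and $\tr(R-R')=d$.

Put $t=(np)^{-1/2}\le1$ and $z=e^{it}$, so that $0.95t\le|z-1|\le t$. If $O$ is the number of particles in these $n$ modes, then $\Tr(\rho_Xz^O)=\det(I+(z-1)R)$. On the segment $R_s$ from $R'$ to $R$ we have $\|(z-1)R_s\|_\op\le\frac32\sqrt{p/n}\le\frac14$, so $(I+(z-1)R_s)^{-1}$ is within $\frac13$ of $I$. The logarithm of the ratio of the two determinants is
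\[
D=(z-1)\int_0^1\tr\big[(I+(z-1)R_s)^{-1}(R-R')\big]\,ds ,
\]
and therefore $\frac23|z-1|d\le|D|\le\frac43td\le\frac13$. In particular $|e^D-1|\ge|D|/2$. If $r_i$ are the eigenvalues of $R'$, then
\[
|\det(I+(z-1)R')|^2\ge\prod_i\big(1-r_i(1-r_i)t^2\big)\ge e^{-3}.
\]
Since $z^O$ is unitary, $2T\ge e^{-3/2}\cdot\frac13\cdot0.95\,td$, which gives \eqref{eq:separation}.

\emph{An estimator.} Let $A=10^5$, $\eps_0=1/(8A)$ and $r=A\eps\sqrt{p/n}$. The ball $\|X\|_\op\le r$ lies in $\cB$. A constant number of repetitions of the learner, followed by the median trick, gives trace distance $3\eps$ with failure probability at most $\delta=1/2000$. Let $\hat X$ be a point of the ball whose state is closest to the output. On success $T(\rho_{\hat X},\rho_X)\le6\eps$, so $\|\hat X-X\|_1\le180nr/A$ by \eqref{eq:separation}. Always $\|\hat X-X\|_\op\le2r$. Hence
\[
\E\|\hat X-X\|_F^2\le nr^2(360/A+4\delta)\le nr^2/160 .
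\]

\emph{The prior.} Put $h=r/(4\sqrt n)$, and let $\psi$ be $1$ on $[0,3]$, $0$ on $[4,\infty)$ and linear in between. Take
\[
\varpi(X)\propto e^{-\|X\|_F^2/(2h^2)}\,\psi\big(\|X\|_\op/(h\sqrt n)\big)^2 .
\]
It is supported in the ball. The Gaussian law gives probability at least $\frac12$ to $\|X\|_\op\le3h\sqrt n$ \cite[Sec.~7.3]{Ver18}, so
\[
\E_\varpi\|\nabla\log\varpi\|^2\le2\big(2n^2+8/n\big)/h^2\le80n^3/r^2 .
\]
Now \eqref{eq:vantrees} with $k=n^2$ gives $NF\gtrsim n^3/r^2$, which is the claim.
\end{proof}

\section{Proofs for Section~\ref{sec:main}}\label{app:main}

\subsection{Proof of Lemma~\ref{lem:product}}\label{app:product}

(i) For a leg let $A$ be its coefficient, and for a node put
\[
A_v=\sigma_v^xA_{vX}+\sigma_v^yA_{vY}+\sigma_v^zA_{vZ}.
\]
Then $\gamma(u)=A_{\rm root}$, and by induction $\lambda_v=\langle\varphi|A_v|\varphi\rangle$. We have
\[
(A_v-\lambda_v)\varphi=(M_v-\lambda_v)\varphi+\sum_{P\in\{X,Y,Z\}}\sigma_v^P(A_{vP}-\lambda_{vP})\varphi .
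\]
The term with index $P$ is orthogonal to $\varphi$ on the subtree at $vP$, while the other three terms agree with $\varphi$ there. So the four terms are orthogonal, and the first has norm $|e_v|$. Induction gives the first identity. Replacing $u$ by $\bar u$ replaces $M_v$ by $M_v^\dagger$ and gives the second.

(ii) By (i), the equation $\gamma(u)\varphi=0$ amounts to $m+1$ linear conditions on $u\in\C^{2m}$. Its solutions satisfy $u^Tu=0$, because $\gamma(u)^2=u^Tu$. So $\varphi$ is annihilated by $m-1$ orthogonal modes. It is therefore a superposition of the empty and the filled state of one remaining mode. Dephasing in the fermionic parity turns it into a Gaussian state, with the same covariance $\Phi$. Since $\rho_\Gamma$ commutes with the parity, (T1) applies.

(iii) Let $S$ be the Pauli string from the root to the node. A leg below the node has $\gamma_b=S\otimes B_b$, with $B_b$ acting on the subtree. For any other leg,
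\begin{equation}\label{eq:factor}
i\gamma_a\gamma_b=A_a\otimes B_b,\qquad A_a=i\gamma_aS .
\end{equation}
Both $\{A_a\}$ and $\{B_b\}$ are families of anticommuting Hermitian unitaries. The vector of expectations of such a family has length at most $1$, and the block is the outer product of the two vectors.

For the last claim, the node $v$ splits the legs into four groups: its three branches and the rest. The diagonal blocks of $\Phi$ do not involve qubit $v$. Each of the twelve other blocks has rank at most $1$, both before and after the change. \qed

\subsection{Construction of the cold modes}\label{app:gadgets}

Let $\sigma^+=|1\rangle\langle0|$. If the branches $vX,vY$ are legs and neither is dropped, then $a_v^\dagger=(\gamma_{vX}-i\gamma_{vY})/2$ defines a mode. It is $\sigma_v^+$ times the string from the root to $v$.

\emph{Leaf gadgets.} Suppose the tree has at least $w/8$ leaves. A gadget is then a leaf $v$ that does not carry the dropped leg, and its mode is $a_v$.

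\emph{Pair gadgets.} Otherwise fix unrelated paths that cover $w$ nodes. There are fewer than $w/8$ of them, and fewer than $w/8$ nodes have two or more children. Relabel the Pauli axes at each node, by a single-qubit unitary, so that the paths run along $Z$-branches and every only child sits on a $Z$-branch. Cut the paths into at least $7w/16$ disjoint pairs $(v,vZ)$ of consecutive nodes. Discard the pairs that contain a node with two or more children, or the dropped leg. At least $w/4$ pairs remain when $w$ is large. These are the gadgets, with modes $(a_v+a_{vZ})/\sqrt2$.

\emph{The two sides.} Let $q_0\ge w/8-1$ be the number of gadgets. Starting at the root, move to the child whose subtree contains the most gadgets, until that number is at most $3q_0/4$. The subtree reached and its complement each contain at least $q_0/4-1$ gadgets. Keep $q=\lfloor q_0/5\rfloor$ gadgets inside the subtree, the \emph{right side}, and $q$ outside it, the \emph{left side}. Put $n=\lfloor q/1000\rfloor$.

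The following fact about random subspaces is standard.

\begin{lemma}\label{lem:subspace}
There is an absolute $\eta_0\in(0,1]$ such that for large $q$ some $n$-dimensional subspace $K\subset\C^q$ satisfies $\sum_{i\in I}|f_i|^2\ge\eta_0\|f\|^2$ for all $f\in K$ and all sets $I$ with $|I|\ge q/100$.
\end{lemma}

\begin{proof}
Let $R$ be a real $q\times n$ standard Gaussian matrix. With probability at least $\frac12$, $\|R\|_\op\le3\sqrt q$. Put $k=\lceil q/100\rceil\ge2n$. For a fixed unit vector $x$ and $|I|=k$, the probability that $\|(Rx)_I\|\le2t\sqrt q$ is at most $(400et^2)^{k/2}$. Take a union bound over $I$ and over a $(t/3)$-net of at most $(1+6/t)^n$ points. The total is at most $2^q(400et(t+6))^{k/2}$, which is below $\frac12$ for a small absolute $t$. So some $R$ has $\|(Rx)_I\|\ge t\sqrt q\ge\frac t3\|Rx\|$ for all real unit $x$ and all $I$. Let $K$ be the complex span of its columns.
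\end{proof}

On each side, the cold modes are the combinations of the gadget modes with coefficients in an orthonormal basis of $K$. They are separated by a node. In the Jordan--Wigner encoding the gadgets are pairs, no relabelling is needed, and the $a_v$ are the usual annihilation operators.

\subsection{Proof of Proposition~\ref{prop:hide}}\label{app:hide}

For $\varphi_v=\alpha|0\rangle+\beta|1\rangle$ put $x_v=|\alpha|^2$ and $\zeta_v=\langle\sigma^+\rangle=\bar\beta\alpha$, so that $|\zeta_v|^2=x_v(1-x_v)$. Since $\rho_0\preceq4^nI/2^m$, every event satisfies
\begin{equation}\label{eq:density}
\Pr_{\rho_0}[A]\le4^n\Pr_\U[A]\le e^{0.002q}\Pr_\U[A].
\end{equation}

\paragraph{Step 1: deterministic inequalities.}
Let $f\in K\oplus K$ be a unit vector, and let $b^\dagger$ be the combination of the gadget creation operators with coefficients $f_i$. Put $\eta=\|b^\dagger\varphi\|^2\le1$ and run the recursion \eqref{eq:recursion} for $\gamma(u)=b^\dagger$. By Lemma~\ref{lem:product}(i),
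\begin{equation}\label{eq:budget}
\sum_v|e_v|^2\le\eta,\qquad\sum_v|e_v'|^2\le1 .
\end{equation}
Let $\delta_i^2$ be the sum of $|e_v|^2$ over the nodes of gadget $i$.

A node with $M_v=g\sigma^++\lambda\sigma^z$ has $|e_v|=|\alpha(g\alpha-2\lambda\beta)|=|gx_v-2\lambda\bar\zeta_v|$. For a leaf gadget $g=f_i$ and $\lambda=0$, so
\begin{equation}\label{eq:leaf}
\delta_i=|f_i|\,x_v .
\end{equation}
For pair gadgets, every node of the chosen paths has $M_v$ of this form with $\lambda=\lambda_{vZ}$, because the paths are unrelated. Here $g=g_i:=f_i/\sqrt2$ on gadget $i$, and $g=0$ off the gadgets. From $\lambda_v=g\zeta_v+(2x_v-1)\lambda_{vZ}$ we get
\[
gx_v-2\lambda_v\bar\zeta_v=(2x_v-1)\big(gx_v-2\lambda_{vZ}\bar\zeta_v\big).
\]
Let $\Lambda_i$ be the value of $\lambda$ at the lower node of gadget $i$. Then both nodes of the gadget satisfy
\begin{equation}\label{eq:pair}
|g_ix_v-2\Lambda_i\bar\zeta_v|\le\delta_i .
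\end{equation}

Moreover $M_v^2=\lambda_{vZ}^2I$ on the paths, and a diagonal entry of this identity reads $\lambda_v^2+e_ve_v'=\lambda_{vZ}^2$. By \eqref{eq:budget} and Cauchy--Schwarz, the variations of $\lambda^2$ along all the paths add up to at most $\sqrt\eta$. Below each path $\lambda=0$. List the gadgets of one side path by path, downwards along each path. In this order,
\begin{equation}\label{eq:variation}
\max_i|\Lambda_i|^2\le\sqrt\eta,\qquad\sum_i\big||\Lambda_{i+1}|^2-|\Lambda_i|^2\big|\le3\sqrt\eta .
\end{equation}

\paragraph{Step 2: open gadgets.}
Call a gadget \emph{open} if the first of its qubits to be measured has $x_v\ge\frac14$. Under $\U$, each $x_v$ has conditional mean $\frac12$ given the past. So the product of $\frac32-x_v$ over these $q$ qubits of one side has mean $1$. A factor is at least $\frac12$ for an open gadget and at least $\frac54$ otherwise. By Markov's inequality, the side has fewer than $q/10$ open gadgets with $\U$-probability at most $2^{0.1q}(4/5)^{0.9q}\le e^{-q/8}$. By \eqref{eq:density} this has probability $e^{-\Omega(q)}$ under $\rho_0$.

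For leaf gadgets this finishes the proof. If each side has $q/10$ open gadgets, then \eqref{eq:budget}, \eqref{eq:leaf} and Lemma~\ref{lem:subspace} give $\eta\ge\eta_0/16$ for every $f$. In this case the identity $\E_\U\prod(\frac32-x_v)=1$ needs only $\E_\U|\varphi\rangle\langle\varphi|=I/2^m$.

From now on the gadgets are pairs. Steps 3 and 4 concern one side and apply to each.

\paragraph{Step 3: the next qubit is still mixed.}
A gadget is \emph{completed} when its second qubit is measured. Call it \emph{early} if at that moment at least $q/20$ other gadgets of its side are incomplete. All but at most $q/20+1$ gadgets are early. Put $\kappa=(1+2/\eta_0)^{-12}$. We claim that under $\rho_0$, except with probability $e^{-\Omega(q)}$, the conditional state $\tau$ of the second qubit of every early gadget, just before it is measured, satisfies
\begin{equation}\label{eq:mixed}
\tau\succeq\tfrac\kappa4I .
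\end{equation}

Fix $k$, and stop just before the $k$th completion, assumed early. Let $h$ be the record so far and $v$ the qubit about to be measured. Imagine that all other remaining qubits are measured in the $Z$ basis, with result $s$. In each other incomplete gadget of the side, designate one unmeasured qubit. Call $s$ \emph{typical} if at least $q/100$ designated qubits give $0$. Under $\U$ these are at least $q/20$ fair bits, so by Hoeffding's inequality $s$ is atypical with probability at most $e^{-0.009q}$. By \eqref{eq:density} and Markov's inequality,
\[
\Pr_{\rho_0}[s\text{ typical}\mid h]\ge\tfrac12
\]
outside a set of records $h$ of probability at most $2e^{-0.007q}$.

Let $s$ be typical, and let $\varphi(\psi)$ be the product vector formed by $h$, $s$ and an arbitrary unit vector $\psi$ on qubit $v$. A qubit with result $0$ has $x=1$ and $\zeta=0$, so \eqref{eq:pair} gives $|g_i|\le\delta_i$ for its gadget. By Lemma~\ref{lem:subspace}, $\|b^\dagger\varphi(\psi)\|^2\ge\eta_0/2$ for every unit combination $b$ of the cold modes of this side. As in \eqref{eq:accretive}, the matrix $I-\Gamma_0\Phi$, compressed to these modes, has an inverse of norm at most $1/\eta_0$. Changing $\psi$ changes this matrix by one of rank at most $24$ and norm at most $2$, by Lemma~\ref{lem:product}(iii). Its determinant therefore changes by a factor of at most $(1+2/\eta_0)^{24}$.

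The operator $2^m\rho_0$ is a product of a left and a right factor. The right factor is even in the legs of the subtree, so it acts only on the qubits of the subtree, and the left factor acts only on the other qubits. The expectation of the factor of the other side does not involve $\psi$. That of the factor of this side is the square root of the determinant above, by Lemma~\ref{lem:product}(ii). Hence
\[
\langle\varphi(\psi)|\rho_0|\varphi(\psi)\rangle\ge\frac\kappa2\sum_{j=0,1}\langle\varphi(j)|\rho_0|\varphi(j)\rangle .
\]
Summing over typical $s$ gives $\langle\psi|\tau|\psi\rangle\ge\frac\kappa2\Pr_{\rho_0}[s\text{ typical}\mid h]$. A union bound over $k$ proves the claim.

\paragraph{Step 4: tilts produce mismatches.}
Call a gadget \emph{usable} if it is open and early and \eqref{eq:mixed} holds for it. This is decided before its second qubit is measured. By Steps 2 and 3, at least $q/20-1$ gadgets of the side are usable, except with probability $e^{-\Omega(q)}$.

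For a usable gadget let $(x,\zeta)$ be the outcome of the qubit measured first and $(x',\zeta')$ that of the other. Define its \emph{tilt} and its \emph{mismatch} by
\[
\theta_i=|\zeta|/x\le2,\qquad y_i=|\zeta'-x'\zeta/x|\le3 .
\]
Since $x\ge\frac14$, the two inequalities \eqref{eq:pair} give
\begin{equation}\label{eq:tilt}
|g_i|\le2\theta_i|\Lambda_i|+4\delta_i,\qquad2y_i|\Lambda_i|\le5\delta_i .
\end{equation}
On a maximally mixed qubit, every rank-one POVM has $\E\zeta'=0$ and $\E x'=\frac12$, and so $\E y_i\ge\theta_i/2$. By \eqref{eq:mixed}, the true conditional law of the outcome has density at least $\kappa/2$ with respect to that law. With $\kappa_1=\kappa/16$, and $e^{-y}\le1-y/4$ on $[0,3]$, we obtain
\begin{equation}\label{eq:supermartingale}
\E_{\rho_0}\big[e^{\kappa_1\theta_i-y_i}\mid\text{past}\big]\le1 .
\end{equation}

Say that a usable gadget has \emph{level} $l\ge0$ if $2^{-l}<\theta_i\le2^{1-l}$. Put $W=\lceil3200/\kappa_1\rceil$. For each $l$ with $W3^l\le q$, cut the list of gadgets of Step 1 into at most $2q/(W3^l)$ consecutive windows of length at most $W3^l$. A \emph{cell} is the set of usable gadgets of level $l$ in one such window. Call it \emph{bad} if $\sum y_i<\frac12\kappa_1\sum\theta_i$ over the cell.

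Fix a level and a set of its windows. By \eqref{eq:supermartingale}, the product of $e^{\kappa_1\theta_i-y_i}$ over the corresponding cells has mean at most $1$. Put $k_l=(0.9)^lq/400$. If these cells are all bad and contain at least $k_l$ gadgets, the product is at least $\exp(\frac12\kappa_12^{-l}k_l)$. A union bound over the sets of windows shows that the bad cells of level $l$ contain $k_l$ or more gadgets with probability at most
\[
2^{2q/(W3^l)}\exp\Big(-\frac{\kappa_1}{800}(0.45)^lq\Big)\le\exp\Big(-\frac{\kappa_1}{1600}(0.45)^lq\Big)\le\exp\Big(-\frac{\kappa_1}{1600}\,q^{1/4}\Big).
\]
The last step uses $3^l\le q$. There are $O(\log q)$ such levels, and $\sum_lk_l=q/40$.

Let $I$ be the set of usable gadgets of the side that lie in no bad cell. Except with probability $\exp(-\Omega(q^{1/4}))$, we have $|I|\ge q/40-1\ge q/100$. The set $I$ depends on the record but not on $f$.

\paragraph{Step 5: summation.}
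Consider a cell of level $l$ that is not bad and has $k\le W3^l$ gadgets. By Cauchy--Schwarz, $\sum y_i^2\ge\frac14\kappa_1^2k4^{-l}$ over the cell. Let $\omega$ be the oscillation of $|\Lambda_i|^2$ on its window. Then
\[
\sum_{\rm cell}\theta_i^2|\Lambda_i|^2\le4k4^{-l}\big(\min_{\rm cell}|\Lambda_i|^2+\omega\big)\le\frac{16}{\kappa_1^2}\sum_{\rm cell}y_i^2|\Lambda_i|^2+4W(3/4)^l\omega .
\]
By \eqref{eq:tilt} and \eqref{eq:budget}, the first terms add up to $O(\eta)$. By \eqref{eq:variation}, the oscillations of one level add up to at most $3\sqrt\eta$, so the second terms add up to $O(\sqrt\eta)$. A level with $W3^l>q$ has no cells, and its gadgets contribute at most $4q4^{-l}\sqrt\eta\le4W(3/4)^l\sqrt\eta$. Gadgets with $\theta_i=0$ contribute nothing. Therefore $\sum_{i\in I}\theta_i^2|\Lambda_i|^2\lesssim\sqrt\eta$, and \eqref{eq:tilt} gives
\[
\sum_{i\in I}|f_i|^2=2\sum_{i\in I}|g_i|^2\lesssim\sqrt\eta .
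\]
Add this over the two sides and apply Lemma~\ref{lem:subspace}. The result is $\eta_0\le C\sqrt\eta$ for every unit $f\in K\oplus K$. Thus $\eta(\varphi)$ is at least an absolute constant, outside an event of probability $\exp(-\Omega(q^{1/4}))$. \qed

\section{Proofs for Section~\ref{sec:gates}}\label{app:gates}

\subsection{The lower bound}

\begin{proof}[Proof of Lemma~\ref{lem:schmidt}]
Rotating each family by the singular value decomposition of $U$, we may assume that $H=\sum_js_jA_j\otimes B_j$ with $\sum s_j^2=1$. The terms commute. For real $t$ put $\tau_j=|\tanh(ts_j)|$. For a set $S$ let $\tau_S$, $A_S$ and $B_S$ be the ordered products over $S$. Expanding the exponential, a product vector $\alpha\otimes\beta$ has
\[
\langle e^{tH}\rangle\le e^{t^2/2}\sum_S\tau_S\,|\langle A_S\rangle_\alpha|\,|\langle B_S\rangle_\beta| .
\]
We bound the sum by inserting a factor $i$, as in the fermionic partial transpose of \cite{SSR17}. For $|S|=k$ we have $A_S^\dagger=(-1)^{k(k-1)/2}A_S$, so $i^k\langle A_S\rangle^2=i^{k^2}|\langle A_S\rangle|^2$. Hence
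\[
\Big\langle\prod_j(I+i\tau_jA_j\otimes A_j)\Big\rangle_{\alpha\otimes\alpha}=\sum_{|S|\text{ even}}\tau_S|\langle A_S\rangle_\alpha|^2+i\sum_{|S|\text{ odd}}\tau_S|\langle A_S\rangle_\alpha|^2 .
\]
The operator on the left has norm $\prod_j(1+\tau_j^2)^{1/2}\le e^{t^2/2}$. So $\sum_S\tau_S|\langle A_S\rangle_\alpha|^2\le\sqrt2e^{t^2/2}$, and the same holds for $B$. By Cauchy--Schwarz, $\langle e^{tH}\rangle\le\sqrt2e^{t^2}$ on product vectors.

If $\varphi$ has Schmidt rank at most $\chi$, then $|\varphi\rangle\langle\varphi|\preceq\chi\sigma$, where $\sigma$ is the separable state obtained by dephasing in the Schmidt basis. Thus $\langle e^{tH}\rangle_\varphi\le\sqrt2\chi e^{t^2}$. A measurement of $H$ then has $\Pr[H^2\ge x]\le2\sqrt2\chi e^{-x/4}$, and integration gives $\langle H^2\rangle\le4\log(2\sqrt2\chi)+4$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:gates}(ii)]
Use the family of Section~\ref{sec:family} with $p=\frac12$, and with the first and the last $n=\lfloor m/3\rfloor$ sites as the left and right modes. It lies in $\cG_{1/2}$. At least $m/3$ bonds separate the two groups. For each record, one of these bonds carries at most $3G/m$ gates. A gate multiplies the Schmidt rank by at most $4$, so across that bond $\varphi$ has Schmidt rank at most $\chi=\min\{4^{3G/m},2^m\}$.

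Let $\|\dot X\|_F=1$. By \eqref{eq:deriv}, $\dot\rho_X=L\rho_X$ with $L=b^\dagger Mb-\tr(MQ)$, where $Q=Q_X$. Here
\[
M-4\dot Q=\big((I-Q)^{-1}-2\big)\dot QQ^{-1}+2\dot Q\big(Q^{-1}-2\big),\qquad\tr(MQ)=\tr\big(((I-Q)^{-1}-2)\dot Q\big).
\]
Since $\|Q-\frac12I\|_F\le\frac18$, both $\|M-4\dot Q\|_1$ and $|\tr(MQ)|$ are $O(1)$. So $L$ differs from $4b^\dagger\dot Qb$ by an operator of norm $O(1)$. By \eqref{eq:factor}, $b^\dagger\dot Qb$ has the form $\sum U_{ab}A_a\otimes B_b$ across the bond, with $U$ real and $\|U\|_F=O(1)$. Lemma~\ref{lem:schmidt} gives $\|L^\dagger\varphi\|^2\lesssim\log(2\chi)$, uniformly in the direction $\dot X$.

Put $\varrho=2^m\rho_X$. Then $|\langle\dot\varrho\rangle_\varphi|^2\le\|L^\dagger\varphi\|^2\langle\varrho^2\rangle_\varphi$. By Jensen's inequality and Cauchy--Schwarz,
\[
\frac{\tr I(X)}{\log(2\chi)}\lesssim\E_\U\frac{\langle\varrho^2\rangle_\varphi}{\langle\varrho\rangle_\varphi}\le\E_\U\langle\varrho^2\rangle_\varphi\langle\varrho^{-1}\rangle_\varphi\le\big(2^{-m}\Tr\varrho^4\cdot2^{-m}\Tr\varrho^{-2}\big)^{1/2}.
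\]
The eigenvalues of $\varrho$ are $\prod_i(1\pm(2q_i-1))$, where the $q_i$ are the eigenvalues of $Q$. Both normalised traces are therefore at most $\exp(C\|Q-\frac12I\|_F^2)=O(1)$. Proposition~\ref{prop:reduction} with $F=O(\min\{1+G/m,m\})$ completes the proof.
\end{proof}

\subsection{The upper bound}

\begin{proof}[Proof of Lemma~\ref{lem:continuity}]
By continuity we may assume that both states have full rank. Let $E=\cN'-\cN$ and $\cN_t=\cN+tE$. Fix $t<1$ and work in an eigenbasis of $\cN_t$ that is closed under conjugation, with eigenvalues $n_a$. Let $\Pi$ project onto the eigenvalues at most $\mu$; since $\mu<\frac12$, it is orthogonal to $\bar\Pi$. Split the tangent as $E=E^{\rm c}+E^{\rm w}$, with $E^{\rm c}=\Pi E\Pi+\bar\Pi E\bar\Pi$. Both parts are tangents, because $\bar E=-E$.

By (T2), the derivative of the state along $E^{\rm c}$ has trace norm at most
\[
\|E^{\rm c}\|_1\le\sqrt{2m}\,\|E^{\rm c}\|_F\le\sqrt{2m\cdot8\mu}\,\|E\|_{\cN_t,\mu}\le4\|E\|_{\cN_t,\mu}.
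\]
For $E^{\rm w}$ we use (T3) together with
\[
\frac1{n_a(1-n_b)+n_b(1-n_a)}\le\frac2{n_a+n_b}+\frac2{2-n_a-n_b}.
\]
Conjugation exchanges the two resulting sums. Also $n_a+n_b>\mu$ wherever $E^{\rm w}_{ab}\ne0$. So the quantum Fisher information along $E^{\rm w}$ is at most $12\|E\|_{\cN_t,\mu}^2$, and altogether $\|\dot\rho_t\|_1\le8\|E\|_{\cN_t,\mu}$.

Since $\cN_t+\mu\succeq(1-t)(\cN+\mu)$, \eqref{eq:monotone} gives $\|\dot\rho_t\|_1\le8(1-t)^{-1/2}\|E\|_{\cN,\mu}$. Integrate over $t$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:gates}(i)]
Put $g=\min\{m,\lfloor G/(m-1)\rfloor\}$. We show that $O(m^4/(g\eps^2))$ copies suffice.

\emph{Reading $g$ modes.} A Gaussian gate on qubits $j,j+1$ realises any rotation in $SO(4)$ of their four Majorana operators. A mode involves two real vectors. For $j=1,\dots,m-1$ in turn, choose the rotation that moves their components on qubits $j,j+1$ onto qubit $j+1$. The mode then sits on the last qubit, and all modes orthogonal to it sit on the other qubits. Repeating this, $g(m-1)$ gates and a $Z$ measurement read the occupations of any $g$ orthogonal modes.

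\emph{The estimator.} Let $\tilde\cN$ be a known valid matrix, with eigenvalues $\tilde n_a$ and an eigenbasis $u_1,\dots,u_{2m}$ of mode vectors that is closed under conjugation. Measure the modes $u_a$, and the modes
\[
u=(u_a+\omega u_b)/\sqrt2,\qquad a<b,\quad u_b\ne\bar u_a,\quad\omega\in\{1,i,-1,-i\}.
\]
In this basis $\cN_{ab}=\frac12\sum_\omega\bar\omega\,u^\dagger\cN u$, and $\cN_{ab}=0$ when $u_b=\bar u_a$. Each of the four occupations is at most $\cN_{aa}+\cN_{bb}$.

By greedy edge colouring, these $O(m^2)$ modes fall into $O(m^2/g)$ groups of at most $g$, such that the modes in a group involve disjoint sets of conjugate pairs $\{u_a,\bar u_a\}$. Read each group on $M$ copies. The empirical occupations give an unbiased Hermitian estimate $\hat\cN$, from $O(m^2M/g)$ copies.

Let $\nu_u\in\{0,1\}$ be the results in one group. By (T4) and Bessel's inequality,
\[
\sum_{u'\ne u}|\operatorname{Cov}(\nu_u,\nu_{u'})|\le u^\dagger\cN^2u\le u^\dagger\cN u .
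\]
Hence for real coefficients $h_u$,
\begin{equation}\label{eq:variance}
\operatorname{Var}\Big(\sum_uh_u\nu_u\Big)\le2\sum_uh_u^2\,u^\dagger\cN u .
\end{equation}

\emph{The pilot.} Say that $\tilde\cN$ is \emph{$\mu$-accurate} if $\frac12(\cN+\mu)\preceq\tilde\cN+\mu\preceq2(\cN+\mu)$. The matrix $I/2$ is $1$-accurate. Suppose that $\tilde\cN$ is $2\mu$-accurate, and put $D=\tilde\cN+\mu$, with eigenvalues $d_a\ge\mu$. Then $\cN\preceq4D$ and $D\preceq4(\cN+\mu)$.

For a unit vector $v$, the quantity $v^\dagger D^{-1/2}(\hat\cN-\cN)D^{-1/2}v$ is a combination of the centred empirical occupations. The coefficient of a mode built from $u_a,u_b$ satisfies $|h_u|\le|v_a||v_b|/\sqrt{d_ad_b}$. So the quantity is a sum of independent centred terms, one for each copy, each of modulus at most $1/(\mu M)$. By \eqref{eq:variance} its variance is
\[
\lesssim\frac1M\sum_{a,b}|v_a|^2|v_b|^2\,\frac{d_a+d_b}{d_ad_b}\lesssim\frac1{\mu M}.
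\]
Take $M=\lceil Cm/\mu\rceil$. Bernstein's inequality and a $\frac14$-net of at most $9^{4m}$ points \cite[Secs.~2.8 and~4.4]{Ver18} give $\pm(\hat\cN-\cN)\preceq D/16$, except with probability $e^{-m}$. Choose any valid $\tilde\cN'$ with $\pm(\hat\cN-\tilde\cN')\preceq D/16$; on this event $\cN$ itself qualifies. Then
\[
\pm(\tilde\cN'-\cN)\preceq D/8\preceq\tfrac12(\cN+\mu),
\]
so $\tilde\cN'$ is $\mu$-accurate. After $\lceil\log_2m\rceil$ rounds we have a $\mu$-accurate matrix with $1/(2m)<\mu\le1/m$. The costs form a geometric series with sum $O(m^4/g)$.

\emph{The final round.} With this $\tilde\cN$, each entry of $\hat\cN$ has variance $O((\tilde n_a+\tilde n_b+2\mu)/M)$. Hence $\E\|\hat\cN-\cN\|_{\tilde\cN,\mu}^2\lesssim m^2/M$. Project $\hat\cN$ onto the convex set of valid matrices in this norm, which does not increase the error, and output the corresponding Gaussian state. By \eqref{eq:monotone}, Lemma~\ref{lem:continuity} and Markov's inequality, $M=\lceil Cm^2/\eps^2\rceil$ gives trace distance at most $\eps$ except with probability $\frac1{10}$. The total failure probability is below $\frac13$.
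\end{proof}

\end{document}
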